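# Variance Matching: Provable Data Selection for the CLIP Loss and Zero-Shot Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-aware data selection is widely used in image-text pretraining. Its guarantee, due to Wang et al. (2024a), compares the subset of largest Variance Alignment Score (VAS) with the best subset in hindsight. That bound linearizes both the training loss and the test metric, and it contains teacher and misalignment terms that need not shrink with more data. In the same data model, we give a polynomial-time selection rule, Variance Matching, whose guarantee covers the softmax CLIP loss at every temperature and scale-invariant test metrics, including zero-shot accuracy. Its regret against subsets of all sizes is at most the excess loss of a target built from the prior, plus a noise term. We prove a converse for every selection rule. With a proxy distribution, no teacher is needed. In fixed dimension, the noise term at budget $n$ is $\tilde O(n^{-1})$ for accuracy and $\tilde O(n^{-2})$ for the normalized linear test loss. VAS can have constant regret in both metrics, even with a perfect teacher and prior. We also show that normalization is necessary: without it, the earlier bound is false as stated.

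## 1 Introduction

The quality of a CLIP model (Radford et al., 2021) depends heavily on which image-text pairs it sees (Gadre et al., 2023). When something is known about the downstream task, one wants a subset of prescribed size that is nearly as good for this task as any other subset.

Wang et al. (2024a) rank pairs by their alignment with a prior covariance $\bar\Sigma$, measured in the embedding space of a teacher. In a linear latent model, their main theorem bounds the regret of the top-ranked set $S$ by

$$
\text{noise}+\frac1\rho\|\bar\Sigma-\Sigma_{\rm test}\|\,\|\Sigma_S-\Sigma_{\rm best}\|_*
+\frac1\rho\begin{cases}\epsilon_{v*l}&\text{(vision+language)}\\ \epsilon_v+\sqrt{1-\frac1{|S|}\sum_{i\in S}\langle z_i^v,z_i^l\rangle}&\text{(vision only).}\end{cases}\tag{1}
$$

Here $\rho$ is the regularization weight, $z^v,z^l$ are latent vectors, and $\Sigma_S,\Sigma_{\rm best},\Sigma_{\rm test}$ are latent cross-covariances. The $\epsilon$'s are worst-case errors of the teacher's second moments. The noise is $O(\sqrt{d\log(d|S|)/\min(|S|,\underline n)})$, where $\underline n$ is a lower bound on the size of the best subset.

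This leaves three gaps. The student is not trained with the CLIP loss. The test loss is a linear surrogate, which rewards a model for its norm although accuracy ignores the norm. Finally, the last term of (1) need not vanish as the pool grows.

We address all three by choosing a subset whose cross-covariance makes a desired model nearly stationary for the training loss.

- One pool contains, for **every** rank-$r$ target, a subset on which the student points almost exactly in the target's direction. This holds for the softmax and the linear loss, and the subset can be found efficiently (Lemma 5.1).
- This gives upper and lower regret bounds that agree up to noise (Theorem 5.2). For the normalized linear test loss and a proxy distribution, we obtain a bound of the form (1) with no teacher or misalignment term, in both of its cases (Corollary 5.3).
- Both the change of metric and the change of algorithm are needed (Section 6).

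## 2 Related Works

**Selection for contrastive learning.** Nakada et al. (2023) relate linear contrastive learning to the SVD of a cross-covariance. Wang et al. (2024a) build (1) on this, and Wang et al. (2024b) reuse the analysis for NormSim. Joshi et al. (2024) propose matching cross-covariances, with the full pool as the target and the linear loss in the analysis. Pareek et al. (2025) prove subspace recovery rates for teacher-based filtering, also under the linear loss. We know of no earlier bound on accuracy regret against the best subset under the softmax loss.

**Selection as teaching.** Ma et al. (2018) ask for a subset that moves a learner closer to the true parameter. They prove fast rates for two one-dimensional learners. For convex learners they express the task as a stationarity condition, which they solve by integer programming. Barak-Pelleg and Berend (2026) treat further estimators. We also start from stationarity, but our loss couples all samples, the student has a rank constraint, and the target may be far from what the pool would teach. Udandarao et al. (2024) interpret multimodal data curation as distillation, a view that our result supports.

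**Tools.** The attainable weighted moments form a set akin to a zonoid trimmed region (Koshevoy and Mosler, 1997). Our correction step follows the iteration of Graves (1950). We round with the Gram–Schmidt walk (Bansal et al., 2018). Balancing kernel features to preserve kernel sums is an idea from the coreset literature (Phillips and Tai, 2020; Dwivedi and Mackey, 2024).

## 3 Problem Setup

The pool consists of $N$ image-text pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$, and the budget is $n\le N/2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a matrix or vector, let $A^\circ=A/\|A\|_F$, with $0^\circ=0$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Model and training.** Encoders $G_v,G_l\in\mathbb R^{d\times r}$ give scores $s_{ij}=x_i^\top My_j$, where $M=G_vG_l^\top$. For a probability vector $p$ on the pool, a temperature $\tau>0$ and $\rho>0$, the CLIP loss is

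$$
F_p(M)=\frac\tau2\sum_ip_i\Big[\log\sum_jp_je^{(s_{ij}-s_{ii})/\tau}+\log\sum_jp_je^{(s_{ji}-s_{ii})/\tau}\Big]+\frac\rho2\|M\|_F^2 .
$$

We include the limit $\tau=\infty$, where the first term is $\sum_{i,j}p_ip_j(s_{ij}-s_{ii})$. Write $F_S$ when $p$ is uniform on $S$. At $\tau=\infty$, this is the training loss of Wang et al. (2024a) multiplied by $(|S|-1)/|S|$. The student $M_S$ is any minimizer of $F_S$ over matrices of rank at most $r$.

**Target.** Prior knowledge enters through a *target*, which is a nonzero matrix $\bar M$ of rank at most $r$. Corollary 5.3 gives three explicit choices.

## 4 Data Filtering Strategy

### 4.1 Variance Matching

Let $\Gamma(p)=\sum_ip_ix_iy_i^\top$. Vision+language VAS maximizes $\langle W,\Gamma(p)\rangle$ for a matrix $W$ built from the teacher and the prior. The maximizing $\Gamma(p)$ need not be parallel to $W$, and the student's predictions depend on its direction. We therefore prescribe the student. For a small absolute constant $\beta$, put

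$$
M_0=t\bar M^\circ,\qquad t=\frac{\beta}{\rho+\sqrt r/\tau},\qquad K_{ij}=e^{x_i^\top M_0y_j/\tau},
$$

and define the softmax averages

$$
m_i(p)=\frac{\sum_jp_jK_{ij}y_j}{(Kp)_i},\qquad m_j'(p)=\frac{\sum_ip_iK_{ij}x_i}{(K^\top p)_j}.
$$

Differentiation gives, also for $\tau=\infty$,

$$
\nabla F_p(M_0)=\rho M_0+H(p)-\Gamma(p),\qquad H(p)=\frac12\sum_ip_i\big[x_im_i(p)^\top+m_i'(p)y_i^\top\big].\tag{2}
$$

Variance Matching approximately solves $\Gamma(p)=\rho M_0+H(p)$.

### 4.2 Main Strategy

Fix $\gamma=1/40$, $\kappa=\gamma/24$, $\theta=\kappa^2/16$ and $R=32/\theta$. Let $\tilde x=(1,x)$ and $\tilde y=(1,y)$. From the SVD $\bar M^\circ=U\Lambda V^\top$, define $u_i=\Lambda^{1/2}U^\top x_i$ and $v_i=\Lambda^{1/2}V^\top y_i$.

> **Algorithm 1: Variance Matching**
>
> **Step 1.** Let $I$ be the set of $i\le 2n$ with $\|u_i\|^2,\|v_i\|^2\le R\sqrt r$ and $\|\tilde x_i\|^2,\|\tilde y_i\|^2\le R(d+1)$.
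>
> **Step 2.1.** For a matrix $B$, let $w(B)$ minimize $\|\Gamma(w/n)-B\|$, to additive accuracy $1/n$, over
> $$\mathcal W=\Big\{w\in[\gamma,1-\gamma]^I:\ \sum w_i=n,\ \sum w_ix_i=\sum w_iy_i=0\Big\}.$$
> Start from $w^0=w(0)$ and $B_0=\rho M_0+H(w^0/n)$. Repeat $\lceil\log_2n\rceil$ times:
> $$w^{k+1}=w^k+\frac{\|B_k\|_F}{\kappa}\big(w(\kappa B_k^\circ)-w^0\big),\qquad B_{k+1}=H(w^{k+1}/n)-H(w^k/n).$$
>
> **Step 2.2.** Round the last iterate to a set $S$ of size $n$, using Lemma A.5.

**Role of trimming.** Step 1 bounds all logits at $M_0$, even if the target was computed from the pool.

**Role of the iteration.** Changing the subset changes the negatives of every sample, and hence $H$. Each round solves a convex program that corrects the change caused by the previous round.

## 5 Theoretical Interpretation

### 5.1 Theoretical Setup

**Training data.** We use the model of Wang et al. (2024a). The pairs are i.i.d. copies of

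$$
x=G_v^*z^v+\xi,\qquad y=G_l^*z^l+\xi'.
$$

The matrices $G_v^*,G_l^*\in\mathbb R^{d\times r}$ have orthonormal columns. The latents are mean-zero unit vectors with cross-covariance $\Sigma_{\rm train}$, and their joint law is otherwise arbitrary. The noises are $N(0,I_d)$, independent of each other and of the latents.

**Test data.** Test pairs follow the same model with latent cross-covariance $\Sigma_{\rm test}$. Put $T=G_v^*\Sigma_{\rm test}G_l^{*\top}$. The test loss in (1) equals $-\langle T,M\rangle$.

**Goal and metric.** Our two main test losses are

$$
\mathcal L_{\rm lin}(M)=-\langle T,M^\circ\rangle,\qquad \mathcal L_{\rm acc}(M)=\Pr\big[x^\top My\le x^\top My'\big].
$$

The second is the pairwise zero-shot error. Here $x$ is a test image, $y$ is its correct text and $y'$ is a competing text. The three have independent noises, and their unit latents may have any joint law.

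More generally, let $\mathcal L$ be bounded and let $\mathcal L^*$ be its infimum over all targets. We call $\mathcal L$ *scale-invariant* if $\mathcal L(M)=\mathcal L(M^\circ)$ and $\mathcal L(0)\ge\mathcal L^*$. Both losses above qualify. Define the regret, the excess loss and the modulus of continuity by

$$
\Delta(S)=\mathcal L(M_S)-\min_{\emptyset\ne S'\subseteq[N]}\mathcal L(M_{S'}),\qquad \mathcal E(M)=\mathcal L(M)-\mathcal L^*,
$$

$$
\omega(s)=\sup\{|\mathcal L(M)-\mathcal L(M')|:\|M^\circ-M'^\circ\|_F\le s\}.
$$

As in Wang et al. (2024a), the comparator $S'$ has no budget.

### 5.2 Generalization Guarantees

Full proofs are in Appendix A. For $\delta\in(0,1/2)$ and a large absolute constant $C_0$, set

$$
D=d+\log\frac1\delta,\qquad \zeta=\min\Big\{\sqrt{\frac Dn},\frac{D^{3/2}}n\Big\},\qquad \chi=\frac{\rho+\sqrt r/\tau}{\rho+1/\tau},\qquad \eta=C_0\,\chi\sqrt r\,\zeta .
$$

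Thus $\chi=1$ for the linear training loss, and $1\le\chi\le\sqrt r$ for all $\rho$ and $\tau$.

**We first show that selection controls the direction of the student.**

**Lemma 5.1 (Every target is reachable).** *Suppose $\eta\le1/2$. With probability at least $1-\delta$ over the pool, the following holds simultaneously for all targets $\bar M$. Algorithm 1 uses an expected number of arithmetic operations polynomial in $n$ and $d$, and it returns a set $S$ with $|S|=n$ and*

$$
\|M_S^\circ-\bar M^\circ\|_F\le\eta .
$$

*Proof sketch.* ① An explicit weighting keeps half of the population and cancels its cross-covariance. By duality, the attainable cross-covariances approximately fill a Frobenius ball of dimension-free radius. ② On centered weights, $H$ has a small Lipschitz constant, so Step 2.1 converges. ③ Rounding changes the gradient by $O(\zeta)$. ④ A growth bound for $F_S$ turns the small gradient into closeness of every rank-$r$ minimizer.

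**We now state the regret bounds.**

**Theorem 5.2 (Main).** *Suppose $\eta\le1/2$. On the event of Lemma 5.1, for every scale-invariant loss and every target, the output of Algorithm 1 satisfies*

$$
\Delta(S)\le\underbrace{\mathcal E(\bar M)}_{\text{prior}}+\underbrace{\omega(\eta)}_{\text{noise}}.\tag{3}
$$

*Conversely, every nonempty subset $S'$, however chosen, satisfies*

$$
\Delta(S')\ge\mathcal E(M_{S'})-\omega(\eta).\tag{4}
$$

*Moreover:*

1. *For $\mathcal L_{\rm acc}$, we have $\omega(\eta)\le C\eta\log^{3/2}(e/\eta)$.*
2. *For $\mathcal L_{\rm lin}$, take any prior $\bar\Sigma\neq0$. Put $\bar T=G_v^*\bar\Sigma G_l^{*\top}$ and $\nu=\|\bar M-\bar T\|_F/\|\bar T\|_F$. Then*

$$
\Delta(S)\le2\|\bar\Sigma-\Sigma_{\rm test}\|\,\|\bar\Sigma^\circ-\Sigma_{\rm test}^\circ\|_*+\|\Sigma_{\rm test}\|_F(\eta+2\nu)^2.\tag{5}
$$

Any selection rule defines an estimator, namely its student. Hence (3) and (4) say that, up to noise, selecting a good subset is exactly as hard statistically as estimating a good target from the same information. In particular, the budget costs only the noise term.

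If $\bar M$ minimizes the zero-shot error on a proxy task, then $\mathcal E(\bar M)$ is at most twice the total variation distance between the proxy and test tasks. If accuracy is instead measured with fixed distinct class templates $y_c$, then (3) holds with noise $\eta/\mu$, where $\mu=\min_{c\ne c'}\|\bar M^\circ(y_c-y_{c'})^\circ\|$.

**Corollary 5.3 (Choice of target).** *Let the proxy distribution follow the data model with its own latent law. Bound (5) holds in each of the following cases, provided $\bar M\ne0$.*

- ***Vision+language.*** *For $\bar M=\mathbb E_{\rm proxy}[xy^\top]$ and $\bar\Sigma=\mathbb E_{\rm proxy}[z^vz^{l\top}]$, we have $\nu=0$.*
- ***Vision only.*** *Suppose $\Sigma_{\rm train}$ is diagonal with entries at least $\sigma>0$. Let $\hat U,\hat V$ hold the top $r$ singular vectors of $\sum_{i\le2n}x_iy_i^\top$. For $\bar M=(\mathbb E_{\rm proxy}[xx^\top]-I_d)\hat U\hat V^\top$ and $\bar\Sigma=\mathbb E_{\rm proxy}[z^vz^{v\top}]$, we have $\nu\le C\sigma^{-1}\sqrt{D/n}$.*
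- ***Teacher and prior matrix only.*** *If $\|\bar G_v-G_v^*\|,\|\bar G_l-G_l^*\|\le\epsilon$ and $\bar M=\bar G_v\bar\Sigma\bar G_l^\top$, then $\nu\le2\epsilon+\epsilon^2$.*

The first term of (5) is the normalized counterpart of the prior term in (1). In the first two cases, everything else vanishes as $n$ grows. For example, since $\|\Sigma_{\rm test}\|_F\le1$, a correct vision+language prior and $\tau=\infty$ give

$$
\Delta(S)\le Cr\min\{D/n,\ D^3/n^2\}.
$$

## 6 Comparison with Baselines

Our comparisons are analytical, and their proofs are in Appendix B. The first two take $N=2n\to\infty$, $\tau=\infty$, $\rho=1$, identity matrices for $G_v^*,G_l^*$ and the teacher, and $\bar\Sigma=\Sigma_{\rm test}$.

**The unnormalized metric.** A comparator with no budget can inflate its student by picking two outliers.

**Proposition 6.1.** *There is an instance with $d=r=1$ in which, with probability tending to one, every set of size $n$ has regret at least $\frac12\log N-5$ for the loss $-\langle T,M\rangle$. Expression (1) is $O(\sqrt{\log N})$ on this instance.*

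Thus no selection rule satisfies (1) as stated. One must restrict the comparator or normalize the student. We normalize, since accuracy is already scale-invariant.

**Ranking by VAS.** Normalization does not rescue the original rule.

**Proposition 6.2.** *There is an instance with $d=r=2$, $z^v=z^l$ and $\Sigma_{\rm train}=I_2/2$ in which, with probability tending to one, both versions of VAS have $\Delta\ge c$ for both $\mathcal L_{\rm lin}$ and $\mathcal L_{\rm acc}$.*

**Smaller budgets.** For $\tau=\infty$, Lemma 5.1 gives error $1/4$ once $n\ge CrD$. This is optimal when $N=O(n)$ and $D=O(d)$.

**Proposition 6.3.** *Fix any pool. If every target $\bar M$ admits a set of size $n$ with $\|M_S^\circ-\bar M^\circ\|_F\le1/4$, then $n\log(eN/n)\ge rd/3$.*

## 7 Conclusion

In the linear latent model, Variance Matching attains the best zero-shot regret that the available information allows, up to a vanishing term, and it does so for the softmax CLIP loss.

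The result has limits. It is a reduction to finding a target, and maximizing proxy accuracy is a separate nonconvex problem. The proof uses the model's unit-variance noise and places the student where logits are small. The constants are large, and we report no experiments. We do not treat cosine-normalized training or the unnormalized test loss against an equal-budget comparator. Whether the factor $\chi$ is necessary remains open.

## A Detailed proofs

Because $C_0$ is large, $\eta\le1/2$ lets us assume that $n/D$ exceeds any given absolute constant and that $\sqrt r\zeta$ is below any given absolute constant. Note that $\zeta\ge1/n$.

Let $\phi=\tilde x\tilde y^\top$, with rows and columns indexed from $0$, so that $\phi_{00}=1$. Let $\hat{\mathbb E}$ denote the average over $i\le2n$. The matrices $\tilde X_J,\tilde Y_J$ have rows $\tilde x_i,\tilde y_i$ for $i\in J$.

We use Bernstein's inequality, net arguments and Gaussian concentration (Vershynin, 2018), as well as symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12). We also use the following result.

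**Gram–Schmidt walk** (Bansal et al., 2018, Theorem 1.3 of the arXiv version). *Given vectors $a_1,\dots,a_m$ of norm at most one and $s^0\in[-1,1]^m$, a polynomial-time randomized algorithm returns $s\in\{\pm1\}^m$ such that $Z=\sum_i(s_i-s_i^0)a_i$ satisfies $\mathbb Ee^{\langle b,Z\rangle}\le e^{20\|b\|^2}$ for all $b$.*

**Lemma A.1 (Good event).** *With probability at least $1-\delta$, the following hold with $\alpha=C\sqrt{D/n}$.*

- **(E1)** $|\hat{\mathbb E}\langle W,\phi\rangle_+-\mathbb E\langle W,\phi\rangle_+|\le\alpha\|W\|_*$ *for all $W$.*
- **(E2)** $\mathbb E_\varepsilon\|\sum_{i\le2n}\varepsilon_i\phi_i\|\le n\alpha$, *where the $\varepsilon_i$ are independent uniform signs.*
- **(E3)** $\|\tilde X_{[2n]}\|,\|\tilde Y_{[2n]}\|\le4\sqrt n$.
- **(E4)** $\|\tilde X_J\|^2,\|\tilde Y_J\|^2\le C(|J|\log(2n)+D)$ *for all $J\subseteq[2n]$.*

*Proof.* Let $Z=\|\sum_i\varepsilon_i\phi_i\|$. For unit $u,v$, the variable $\varepsilon_i(u^\top\tilde x_i)(v^\top\tilde y_i)$ is centered and has subexponential norm at most $C$. Bernstein's inequality and a union bound over two $1/4$-nets give

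$$
\Pr\big[Z>C(\sqrt{n(d+s)}+d+s)\big]\le2e^{-s}\qquad(s\ge0).
$$

For $k=\log(4/\delta)$, this yields $\|Z\|_{L^k}\le C\sqrt{nD}$. By symmetrization and contraction, the supremum of the deviation in (E1) over $\|W\|_*\le1$ has $L^k$ norm at most $2\|Z\|_{L^k}/n$. By Jensen's inequality, $\|\mathbb E_\varepsilon Z\|_{L^k}\le\|Z\|_{L^k}$. Markov's inequality now gives (E1) and (E2), each with failure probability at most $\delta/4$.

For fixed $J$, split $\tilde X_J$ into its Gaussian part and a matrix whose rows have norm $\sqrt2$. With probability at least $1-e^{-s^2/2}$,

$$
\|\tilde X_J\|\le\sqrt{2|J|}+\sqrt{|J|}+\sqrt d+s.
$$

The same holds for $\tilde Y_J$. Take $s^2/2=\log(8/\delta)$ for (E3). For (E4), take $s^2/2=|J|\log(4n)+\log(8/\delta)$ and a union bound over nonempty $J$. These failures total at most $\delta/2$. ∎

This event does not involve the target. We assume it from now on.

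**Lemma A.2 (Population facts).**

*(i) For $f=\langle W,\phi\rangle$, we have $\mathbb Ef^2\le16\|W\|_F^2$ and $\mathbb E|f|\ge\|W\|_F/12$.*

*(ii) There is a random variable $\lambda\in[2\gamma,1-2\gamma]$ with $\mathbb E[\lambda\langle W,\phi\rangle]=W_{00}/2$ for all $W$.*

*Proof.* Write $a=G_v^*z^v$ and $b=G_l^*z^l$.

(i) Condition on $(a,b)$. We have $\tilde x=L_a(1,\xi)$ with $L_a=\begin{pmatrix}1&0\\a&I_d\end{pmatrix}$, and $\|L_a\|,\|L_a^{-1}\|\le2$. So $f=(1,\xi)^\top A(1,\xi')$, where $A=L_a^\top WL_b$ satisfies $\|W\|_F/4\le\|A\|_F\le4\|W\|_F$.

The vectors $(1,\xi)$ and $(1,\xi')$ are independent with identity second moments, so $\mathbb Ef^2=\|A\|_F^2$. Any Gaussian $g$, centered or not, has $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. Applying this twice, with Minkowski's inequality, gives

$$
\mathbb Ef^4\le3\,\mathbb E\|A^\top(1,\xi)\|^4\le9\|A\|_F^4.
$$

By Hölder's inequality, $\mathbb E|f|\ge(\mathbb Ef^2)^{3/2}/(\mathbb Ef^4)^{1/2}\ge\|A\|_F/3$. Now average over $(a,b)$.

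(ii) The pair $g=a^\top\xi$, $g'=b^\top\xi'$ is standard Gaussian and independent of $(a,b)$. Put

$$
\lambda=\frac12-\frac{\sqrt\pi}4\operatorname{sign}(g+g').
$$

Then $\lambda\in[0.05,0.95]$ and $\mathbb E\lambda=1/2$. Given $(a,b,g,g')$, the vectors $x,y$ are independent with means $(1+g)a$ and $(1+g')b$. Since $\mathbb Ea=\mathbb Eb=0$, we get $\mathbb E[\lambda x]=\mathbb E[\lambda y]=0$. Since $\mathbb E|g+g'|=2/\sqrt\pi$,

$$
\mathbb E[\lambda xy^\top]=\mathbb E[\lambda(1+g)(1+g')]\,\mathbb E[ab^\top]=\Big(\frac12-\frac{\sqrt\pi}4\mathbb E|g+g'|\Big)\mathbb E[ab^\top]=0.\qquad∎
$$

**Lemma A.3 (Attainable cross-covariances).** *The set $\mathcal W$ is nonempty, and $\|\Gamma(w(B)/n)-B\|\le C\zeta$ whenever $\|B\|_F\le\kappa$.*

*Proof.* By (E3), $\sum\|u_i\|^2\le16n\operatorname{Tr}\Lambda\le16n\sqrt r$ and $\sum\|\tilde x_i\|^2\le16n(d+1)$. The same holds for the texts. So Step 1 removes at most $64n/R=2\theta n$ indices from $[2n]$.

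The compact convex set $\mathcal K=\{\frac1n\sum_{i\in I}w_i\phi_i:w\in[\gamma,1-\gamma]^I\}$ has support function

$$
h(W)=\frac1n\sum_{i\in I}\psi(f_i),\qquad f_i=\langle W,\phi_i\rangle,\qquad\psi(s)=(1-\gamma)s_+-\gamma(-s)_+.
$$

We have $\psi(s)\ge\lambda s+\gamma|s|$. Hence Lemma A.2 and (E1) give

$$
2\hat{\mathbb E}\psi(f)\ge W_{00}+4\kappa\|W\|_F-2\alpha\|W\|_*.
$$

To account for the removed indices, take $W\ne0$ and $L=2\|W\|_F/\sqrt\theta$. Use $\psi(s)\le L+(s-L)_+$ and $(s-L)_+\le s^2/(4L)$. Since $\phi_{00}=1$, (E1) also applies to $f-L$. Thus

$$
\frac1n\sum_{i\in[2n]\setminus I}\psi(f_i)\le2\theta L+\frac{8\|W\|_F^2}L+2\alpha(\|W\|_*+L)\le2\kappa\|W\|_F+C\alpha\|W\|_*.
$$

Subtracting gives $h(W)\ge W_{00}+2\kappa\|W\|_F-C_1\alpha\|W\|_*$ for an absolute constant $C_1$.

Let $W'$ be the lower right $d\times d$ block of $W$. The rest of $W$ has rank at most two, so $\|W\|_*\le\|W'\|_*+\sqrt2\|W\|_F$. As $n/D$ is large,

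$$
h(W)\ge W_{00}+\kappa\|W\|_F-\alpha'\|W'\|_*\tag{6}
$$

holds with $\alpha'=C_1\alpha$. If $C_1\alpha\sqrt{d+1}\le\kappa$, it also holds with $\alpha'=0$, because $\|W\|_*\le\sqrt{d+1}\|W\|_F$. Otherwise $n\le CD^2$, and then $\alpha\le C\zeta$. In either case (6) holds with some $\alpha'\le C\zeta$.

Consider the compact convex set $\mathcal T=\{\operatorname{diag}(1,B+E):\|E\|\le\alpha'\}$. The minimum of $\langle W,\cdot\rangle$ on $\mathcal T$ is $W_{00}+\langle W',B\rangle-\alpha'\|W'\|_*$, which is at most $h(W)$ by (6). No hyperplane strictly separates $\mathcal T$ from $\mathcal K$, so they intersect. A common point gives $w\in\mathcal W$ with $\|\Gamma(w/n)-B\|\le\alpha'$. ∎

Take $\beta\le1/(2R)$. For $i,j\in I$ we have $|\log K_{ij}|=\frac t\tau|\langle u_i,v_j\rangle|\le\beta R$, and therefore

$$
K_{ij}\in[1/2,2],\qquad|K_{ij}-1|\le2\beta R.\tag{7}
$$

Let $p$ be a probability vector on $I$ with entries at most $1/n$. The softmax weights $p_jK_{ij}/(Kp)_i$ sum to one over $j$ and are at most $4/n$, so their Euclidean norm is at most $2/\sqrt n$. The same holds with the modalities exchanged. By (E3),

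$$
\|m_i(p)\|,\ \|m_i'(p)\|\le8.\tag{8}
$$

**Lemma A.4 (Fractional solution).** *If $\beta$ is a small enough absolute constant, the last iterate $w$ of Step 2.1 lies in $[0,1]^I$, sums to $n$, and satisfies $\|\nabla F_{w/n}(M_0)\|\le C\zeta$.*

*Proof.* Call $w\in[0,1]^I$ *centered* if $\sum w_i=n$ and $\sum w_ix_i=\sum w_iy_i=0$. For such $w$ and $p=w/n$, centering lets us replace $K_{ij}$ by $K_{ij}-1$ in the numerators of $m_i$ and $m_j'$. Hence

$$
H(p)=\sum_{i,j}P_{ij}x_iy_j^\top,\qquad P_{ij}=\frac{p_ip_j(K_{ij}-1)}2\Big(\frac1{(Kp)_i}+\frac1{(K^\top p)_j}\Big).
$$

By (7), $|P_{ij}|\le C\beta/n^2$.

Now replace $w$ by a centered $w'$ with $\|w-w'\|_\infty=s$. Each product $p_ip_j$ changes by at most $2s/n^2$. Each denominator changes by at most $4s$ and stays at least $1/2$. So $P_{ij}$ changes by at most $C\beta s/n^2$.

For any matrix $P$, (E3) gives $\|\sum P_{ij}x_iy_j^\top\|_F\le16n\|P\|_F\le32n^2\max|P_{ij}|$. Therefore, with $C_2$ independent of $\beta$,

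$$
\|H(w/n)\|_F\le C_2\beta,\qquad\|H(w/n)-H(w'/n)\|_F\le C_2\beta\|w-w'\|_\infty.\tag{9}
$$

Fix $\beta=\min\{1/(2R),\ \gamma\kappa/(2+2C_2)\}$. We show by induction that $w^k$ is centered and $\|B_k\|_F\le\gamma\kappa2^{-k-1}$. For $k=0$, use (9) and $\rho t\le\beta$.

Each update preserves the linear constraints and satisfies $\|w^{k+1}-w^k\|_\infty\le\|B_k\|_F/\kappa$. These steps sum to at most $\gamma$, and $w^0\in[\gamma,1-\gamma]^I$, so $w^{k+1}$ is centered. Then (9) gives $\|B_{k+1}\|_F\le\|B_k\|_F/2$, which completes the induction.

By Lemma A.3 and the linearity of $\Gamma$,

$$
\Big\|\Gamma(w^k/n)-\sum_{j<k}B_j\Big\|\le C\zeta\Big(1+2\sum_{j<k}\frac{\|B_j\|_F}\kappa\Big)\le C\zeta.
$$

By telescoping, $\sum_{j\le k}B_j=\rho M_0+H(w^k/n)$. So (2) gives $\|\nabla F_{w^k/n}(M_0)\|\le\|B_k\|+C\zeta$. At the last iterate, $\|B_k\|\le1/n\le\zeta$. ∎

**Lemma A.5 (Rounding).** *From this $w$, one can find in expected polynomial time a set $S\subseteq I$ with $|S|=n$ and $\|\nabla F_S(M_0)\|\le C\zeta$.*

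*Proof.* Put $p=w/n$, $m_i=m_i(p)$, $m_i'=m_i'(p)$ and $\Psi_i=x_im_i^\top+m_i'y_i^\top$. Define a seminorm on $\mathbb R^I$ by

$$
\mathcal N(e)=\Big\|\sum_ie_i\phi_i\Big\|+\Big\|\sum_ie_i\Psi_i\Big\|_F+\Big(\frac1n\sum_i\Big\|\sum_je_jK_{ij}\tilde y_j\Big\|^2\Big)^{1/2}+\Big(\frac1n\sum_j\Big\|\sum_ie_iK_{ij}\tilde x_i\Big\|^2\Big)^{1/2}.
$$

On a coordinate vector, the first term is at most $Cd$ and the others are at most $C\sqrt d$. This follows from Step 1, (7) and (8).

*Reduction to $\mathcal N$.* Let $S\subseteq I$ have size $n$, and put $q=\mathbf 1_S/n$ and $e=\mathbf 1_S-w$. Since $\sum_jp_jK_{ij}(y_j-m_i)=0$,

$$
m_i(q)-m_i=\frac{\sum_je_jK_{ij}(y_j-m_i)}{n(Kq)_i}.
$$

By (7) and (8), this has norm at most $\frac Cn\|\sum_je_jK_{ij}\tilde y_j\|$. The analogous bound holds for $m'_i$. Also,

$$
2\big(H(q)-H(p)\big)=\frac1n\sum_ie_i\Psi_i+\frac1n\sum_{i\in S}x_i(m_i(q)-m_i)^\top+\frac1n\sum_{i\in S}(m_i'(q)-m_i')y_i^\top.
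$$

By (E3), the middle term has norm at most $4n^{-1/2}(\sum_i\|m_i(q)-m_i\|^2)^{1/2}\le C\mathcal N(e)/n$. The last term is bounded in the same way. Finally, $\Gamma(q)-\Gamma(p)$ is a block of $\frac1n\sum e_i\phi_i$. Thus

$$
\|\nabla F_S(M_0)-\nabla F_p(M_0)\|\le C\mathcal N(\mathbf 1_S-w)/n.\tag{10}
$$

We next draw a random $S_0\subseteq I$ and write $e=\mathbf 1_{S_0}-w$. We obtain $S$ by adding or deleting a set $J\subseteq I$ of $|\sum e_i|$ indices. Then $\mathcal N(\mathbf 1_S-w)\le\mathcal N(e)+\mathcal N(\mathbf 1_J)$.

*Case $n\le D^2$.* Include each $i$ independently with probability $w_i$. By symmetrization, contraction and (E2), the first term of $\mathcal N(e)$ has mean at most $2n\alpha$. The other terms are Euclidean norms of sums of independent centered vectors, so their means are at most $C\sqrt{nd}$.

Also $\mathbb E|J|\le\sqrt n$. By (E4), and since $\log(2n)\le C\sqrt D$ in this case,

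$$
\mathbb E\mathcal N(\mathbf 1_J)\le\mathbb E\big[\|\tilde X_J\|\|\tilde Y_J\|+C|J|\sqrt d\big]\le C\sqrt{nD}.
$$

*Case $n>D^2$.* The kernel $\exp(\frac t\tau\langle\cdot,\cdot\rangle)$ is positive semidefinite. Factoring its Gram matrix on all the points $u_i,v_j$ gives vectors $k_i,k_j'$ with $K_{ij}=\langle k_i,k_j'\rangle$ and $\|k_i\|^2,\|k_j'\|^2\le e^{\beta R}\le2$. The concatenated vectors

$$
\Big(1,\ \frac{\phi_i}d,\ \frac{\Psi_i}{\sqrt d},\ \frac{k_i'\otimes\tilde y_i}{\sqrt d},\ \frac{k_i\otimes\tilde x_i}{\sqrt d}\Big)
$$

have norm at most $C$. Rescale them by this constant, run the Gram–Schmidt walk from $2w-\mathbf 1$, and let $S_0$ be the set of positive signs. The $e$-weighted sum of the vectors is then $C$-subgaussian. Reading off its blocks gives four bounds.

- The first block gives $\mathbb E|J|\le C$, so $\mathbb E\mathcal N(\mathbf 1_J)\le Cd$.
- The second gives $\mathbb E\|\sum e_i\phi_i\|\le Cd^{3/2}$, by a union bound over two $1/4$-nets.
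- The third has $d^2$ entries and gives $\mathbb E\|\sum e_i\Psi_i\|_F^2\le Cd^3$.
- Each coordinate of $\sum_je_jK_{ij}\tilde y_j$ is the inner product of $\sum_je_jk_j'\otimes\tilde y_j$ with a fixed vector of norm at most $\sqrt2$. Its second moment is at most $Cd$. So the third term of $\mathcal N(e)$ has mean at most $Cd$, and likewise the fourth.

In both cases $\mathbb E\mathcal N(\mathbf 1_S-w)\le Cn\zeta$. By (10) and Lemma A.4, $\mathbb E\|\nabla F_S(M_0)\|\le C_3\zeta$ for an absolute constant $C_3$. Repeat the draw until the gradient norm is at most $2C_3\zeta$. By Markov's inequality, at most two draws are needed on average. ∎

**Lemma A.6 (Stability).** *For this $S$, every minimizer of $F_S$ over matrices of rank at most $r$ satisfies*

$$
\|M_S-M_0\|_F\le\frac{C\sqrt r\,\zeta}{\rho+1/\tau}.
$$

*Proof.* We first show that, for all $u$ and all $\|m\|\le8$,

$$
\frac1n\sum_{j\in S}|u^\top(y_j-m)|\ge\frac{\|u\|}{10},\tag{11}
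$$

and that the same holds for images. Take $\|u\|=1$ and $f=u^\top(y-m)$. Its density is at most $(2\pi)^{-1/2}$, so $\Pr[|f|<1/4]\le0.2$ and $\mathbb E\min(|f|,1/4)\ge0.2$. We have

$$
\min(|f|,\tfrac14)=f_++(-f)_+-(f-\tfrac14)_+-(-f-\tfrac14)_+.
$$

Each term is covered by (E1) with nuclear norm at most $10$. Since $S$ omits exactly $n$ of the $2n$ indices, the left side of (11) is at least $2(0.2-40\alpha)-1/4\ge0.1$. The argument for images is identical.

Put $A=M_S-M_0$ and $a=\|A\|_F$. Since $A$ has rank at most $2r$, Lemma A.5 gives $|\langle\nabla F_S(M_0),A\rangle|\le ga$ with $g=C\sqrt r\zeta$. Let $\mathcal B\ge0$ be the first-order Taylor remainder at $M_0$ of the convex, unregularized part of $F_S$. From $F_S(M_S)\le F_S(M_0)$ we get

$$
\frac\rho2a^2+\mathcal B\le ga.\tag{12}
$$

Hence $a\le2g/\rho$, which settles the case $\tau=\infty$.

For $\tau<\infty$, let $q=\mathbf 1_S/n$. For $i,j\in S$, put

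$$
\pi_{ij}=\frac{K_{ij}}{n(Kq)_i}\ge\frac1{4n},\qquad Z_{ij}=\frac{x_i^\top A(y_j-m_i(q))}\tau.
$$

Then $\sum_j\pi_{ij}Z_{ij}=0$. Dropping the nonnegative remainder of the text-to-image half of the loss gives

$$
\mathcal B\ge\frac\tau{2n}\sum_{i\in S}\log\sum_{j\in S}\pi_{ij}e^{Z_{ij}}.
$$

Any centered $Z$ under a finitely supported law $\pi$ satisfies $\log\mathbb Ee^Z\ge s\mathbb E|Z|-s^2$ for $0\le s\le1/2$. To see this, let $\pi'$ have density $1+s(\operatorname{sign}Z-\mathbb E\operatorname{sign}Z)$ with respect to $\pi$. Then $\mathbb E_{\pi'}Z=s\mathbb E|Z|$, and $\mathrm{KL}(\pi'\|\pi)$ is at most the chi-square divergence, which is at most $s^2$. Now apply $\log\mathbb Ee^Z\ge\mathbb E_{\pi'}Z-\mathrm{KL}(\pi'\|\pi)$.

Let $A_k$ be the columns of $A$. Use (11) for texts, then the triangle inequality, then (11) for images:

$$
\frac1n\sum_{i,j\in S}\pi_{ij}|Z_{ij}|\ge\frac1{40\tau n}\sum_{i\in S}\|A^\top x_i\|\ge\frac1{40\tau}\Big(\sum_k\Big(\frac1n\sum_{i\in S}|A_k^\top x_i|\Big)^2\Big)^{1/2}\ge\frac a{400\tau}.
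$$

Therefore $\mathcal B\ge sa/800-\tau s^2/2$. Choose $s=1600g$, which is at most $1/2$ because $\sqrt r\zeta$ is small. Then (12) gives $a\le C\tau g$. Together, the two bounds give $a\le Cg\min\{1/\rho,\tau\}\le2Cg/(\rho+1/\tau)$. ∎

**Proof of Lemma 5.1.** The triangle inequality gives, for matrices or vectors with $B\ne0$,

$$
\|A^\circ-B^\circ\|_F\le2\|A-B\|_F/\|B\|_F.\tag{13}
$$

Apply this to $M_S$ and $M_0$. Lemma A.6 and the identity $t(\rho+1/\tau)=\beta/\chi$ give $\|M_S^\circ-\bar M^\circ\|_F\le C\chi\sqrt r\zeta\le\eta$. The algorithm solves $O(\log n)$ convex programs of polynomial size to accuracy $1/n$ and then runs Lemma A.5. ∎

**Proof of Theorem 5.2.** For (3), Lemma 5.1 gives $\Delta(S)\le\mathcal E(M_S)\le\mathcal E(\bar M)+\omega(\eta)$.

For (4), apply Lemma 5.1 to a sequence of targets whose losses tend to $\mathcal L^*$. This shows that the best subset has loss at most $\mathcal L^*+\omega(\eta)$.

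*Part 1.* Let $h=y-y'$, and let $a$ be the unit signal vector of the test image. For $M\neq0$ we have $Mh\ne0$ almost surely. Integrating out the image noise gives

$$
1-\mathcal L_{\rm acc}(M)=\mathbb E\,\Phi\big(a^\top(Mh)^\circ\big),\tag{14}
$$

where $\Phi$ is the standard normal distribution function. Let $M,M'$ have unit Frobenius norm and distance at most $\eta$. Since $\Phi'\le1/2$, (13) gives

$$
|\mathcal L_{\rm acc}(M)-\mathcal L_{\rm acc}(M')|\le\mathbb E\min\Big\{1,\frac{\|(M-M')h\|}{\|Mh\|}\Big\}.\tag{15}
$$

Given the latents, $h$ is Gaussian with covariance $2I_d$ and a mean of norm at most $2$. By Gaussian concentration, the numerator exceeds $u=C\eta\sqrt{\log(e/\eta)}$ with probability at most $\eta$.

For the denominator, let $\sigma_k$ be the singular values of $M$. A nonzero mean only decreases the Laplace transform of a squared Gaussian, so

$$
\Pr[\|Mh\|\le s]\le e\,\mathbb Ee^{-\|Mh\|^2/s^2}\le e\prod_k(1+4\sigma_k^2/s^2)^{-1/2}\le2s.
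$$

Thus (15) is at most $\eta+\int_0^1\min(1,2u/v)\,dv\le C\eta\log^{3/2}(e/\eta)$.

For fixed templates, take $M=\bar M^\circ$, $M'=M_S^\circ$ and $h=y_c-y_{c'}$. If $\eta<\mu$, then $Mh$ and $M'h$ are nonzero, and (15) gives the noise term $\eta/\mu$. If $\eta\ge\mu$, that claim is trivial.

*Part 2.* We may assume $T\ne0$. For $M\ne0$,

$$
\mathcal E(M)=\|T\|_F-\langle T,M^\circ\rangle=\tfrac12\|T\|_F\|M^\circ-T^\circ\|_F^2.
$$

By Lemma 5.1 and (13), $\|M_S^\circ-\bar T^\circ\|_F\le\eta+2\nu$. Hence $\Delta(S)\le\mathcal E(M_S)\le\|T\|_F(\eta+2\nu)^2+2\mathcal E(\bar T)$.

Write $\Sigma=\Sigma_{\rm test}$, so that $\|T\|_F=\|\Sigma\|_F$. Since $\langle\bar\Sigma,\Sigma^\circ-\bar\Sigma^\circ\rangle\le0$,

$$
\mathcal E(\bar T)=\langle\Sigma,\Sigma^\circ-\bar\Sigma^\circ\rangle\le\langle\Sigma-\bar\Sigma,\Sigma^\circ-\bar\Sigma^\circ\rangle\le\|\Sigma-\bar\Sigma\|\,\|\Sigma^\circ-\bar\Sigma^\circ\|_*.\qquad∎
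$$

**Proof of Corollary 5.3.** In the first case $\bar M=\bar T$. The third follows by expanding the product.

In the second case, put $Q=G_v^*G_l^{*\top}$ and $\hat Q=\hat U\hat V^\top$. Then $\bar M-\bar T=G_v^*\bar\Sigma G_v^{*\top}(\hat Q-Q)$, so $\nu\le\|\hat Q-Q\|$. By (E1), the matrices $A=\mathbb E[xy^\top]$ and $\hat A=\hat{\mathbb E}[xy^\top]$ satisfy $\|\hat A-A\|\le2\alpha$.

The symmetric matrix $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ has a gap of at least $\sigma$ after its $r$-th eigenvalue. The projector onto its top $r$ eigenvectors has upper right block $Q/2$, and the corresponding block for $\hat A$ is $\hat Q/2$. By the Davis–Kahan theorem, the two projectors differ by at most $2\|\hat A-A\|/\sigma$ in operator norm. So $\nu\le8\alpha/\sigma$. This target depends on the pool, which is allowed because Lemma 5.1 is uniform over targets. ∎

## B Proofs for Section 6

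For $\tau=\infty$, $\rho=1$ and $r=d$, the student $M_S$ is the centered empirical cross-covariance of $S$, normalized by $|S|$.

**Proof of Proposition 6.1.** Let $z^v=z^l$ be a uniform sign in both training and test data, so the test loss is $-M$. By the Cauchy–Schwarz inequality and the law of large numbers, all sets of size $n$ satisfy

$$
M_S\le\frac1n\Big(\sum_{i\le N}x_i^2\sum_{i\le N}y_i^2\Big)^{1/2}=4+o_P(1).
$$

The teacher errors are maxima of $|\frac1n\sum_Sx_iy_i-1|$ and $|\frac1n\sum_Sx_i^2-1|$ over such sets, so they are at most $5+o_P(1)$. The prior and misalignment terms are zero. Hence (1) is $O(\sqrt{\log N})$ for any $\underline n\ge1$.

Put $u=\sqrt{\frac12\log N}$. Each of the events $\{x,y\ge u\}$ and $\{x,y\le-u\}$ has probability at least $\frac12(1-\Phi(u))^2=N^{-1/2-o(1)}$. With probability tending to one, the pool contains an index $i$ of the first kind and an index $j$ of the second. Then

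$$
M_{\{i,j\}}=\tfrac14(x_i-x_j)(y_i-y_j)\ge\tfrac12\log N.\qquad∎
$$

**Proof of Proposition 6.2.** Let the training latent be uniform on $\{\pm1\}^2/\sqrt2$. Let the test latent be $(z,0)$ for a uniform sign $z$, and let $y'$ be an independent test text. The two VAS scores are $x_{i1}y_{i1}$ and $x_{i1}^2$. In either case, $S$ depends only on first coordinates, which are independent of the second coordinates.

Condition on the first coordinates. The $(2,2)$ entry of $M_S$ tends to $1/2$ in probability. The off-diagonal entries have mean zero and variance $O_P(1/n)$. By Cauchy–Schwarz, the $(1,1)$ entry has absolute value at most $3+o_P(1)$. So $M_S=M(b)+o_P(1)$ for some random $|b|\le3$, where $M(b)=\operatorname{diag}(b,1/2)$.

For $\mathcal L_{\rm lin}$, this gives $\mathcal E(M(b))\ge1-3/\sqrt{9.25}>0.013$.

For $\mathcal L_{\rm acc}$, let $h=y-y'$. The variable $zh_1$ has law $\frac12N(0,2)+\frac12N(2,2)$ and is independent of $h_2$. Its density $f$ satisfies $f(s)>f(-s)$ for $s>0$. By (14), the accuracy of $M(b)$ is

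$$
\frac12+\mathbb E_{h_2}\int_0^\infty\big(f(s)-f(-s)\big)\Big[\Phi\Big(\frac{bs}{\sqrt{b^2s^2+h_2^2/4}}\Big)-\frac12\Big]ds.
$$

This is strictly increasing in $b$, so $\mathcal E(M(b))\ge\mathcal L_{\rm acc}(M(3))-\mathcal L_{\rm acc}(M(4))>0$.

Both losses are uniformly continuous in $M^\circ$, so these lower bounds pass to $M_S$ up to $o_P(1)$. Finally, apply (4) with $\delta=1/n$, for which $\eta\to0$. ∎

**Proof of Proposition 6.3.** The unit-norm matrices supported on the first $r$ rows are all targets, and they form the unit sphere of $\mathbb R^{rd}$. Two targets served by the same subset are within distance $1/2$, so their inner product is at least $7/8$.

For $0\le s<1$, a cap $\{v:\langle v,v_0\rangle\ge s\}$ of the unit sphere in $\mathbb R^k$ has normalized measure at most $e^{-ks^2/2}$ (Ball, 1997, Lemma 2.2). Each subset therefore serves at most a fraction $e^{-rd/3}$ of the sphere. It follows that $e^{rd/3}\le\binom Nn\le(eN/n)^n$. ∎
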